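\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A Critical Exponent for Near Optimal Control of Linear Forward-backward Stochastic Differential Equations with Unbounded Controls and Coercive Costs}
\author{Claude}
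\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Huang and Li [arXiv:1203.1774] stated a necessary condition, with error $\varepsilon^\beta$ for every $\beta<1/3$, for $\varepsilon$-optimal controls of scalar linear forward-backward systems with controlled diffusion. Their growth conditions require a bounded control domain. We study how far the condition extends to unbounded domains. We assume nonnegative costs of quadratic growth, with bounded Lipschitz Hessians in the state and a running cost of at least $\lambda|u|^2$, and we test against bounded controls. If the forward state is scalar, the condition holds with $\beta=1/3$. In dimension two or more, the order depends on a ratio $\kappa$ that compares the growth of the cost in the state with $\lambda$. For every $\kappa\ge1/3$, the supremum of the valid orders is exactly $(\sqrt{1+\kappa}-\sqrt\kappa)^2$. In particular, no positive order is valid for all coercive problems. The examples have a scalar control, the running cost $u^2$ and a $C^\infty$ terminal cost, so further smoothness does not help.
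\end{abstract}

\section{Introduction}

A controlled \textit{forward-backward stochastic differential equation} (FBSDE) combines a state with a given initial value and a state with a given terminal value, such as a price or a recursive utility. When the control enters the diffusion and its domain is arbitrary, the maximum principle involves a second order adjoint process. This was found by Peng \cite{P} for forward systems. Forward-backward versions were developed by Yong \cite{Y}, Wu \cite{W} and Hu \cite{H}.

An optimal control need not exist, so one also asks how accurately an $\varepsilon$-optimal control satisfies the maximum principle. For forward systems, Zhou \cite{Z} proved an integrated form with error $\varepsilon^\beta$ for every $\beta<1/3$. Meng and Shen \cite{MS} reached $\beta=1/3$ for Zhou's problem. For compact control domains, this order also follows from the spike estimate of Ji and Xu \cite{JX}. FBSDEs with uncontrolled diffusion were treated by Bahlali, Khelfallah and Mezerdi \cite{BKM} and by Huang, Li and Wang \cite{HLW}. For compact convex domains, Meng, Shi and Tang \cite{MST} obtained a first order condition with error $\varepsilon^{1/2}$.

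Our starting point is the paper of Zhang, Huang and Li \cite{ZHL}, which states the range $\beta<1/3$ for linear FBSDEs with controlled diffusion. Its setting invites unbounded controls: the dynamics are linear, the gradient of the running cost may grow linearly in $u$, and the proof treats the unbounded integrand $z$ as a control. However, as in \cite{Z}, the growth bounds on the dynamics are uniform in $u$, which confines $u$ to a bounded set. The paper also takes all variables to be scalar, for notational convenience. We show that without the bound on $u$ the dimension matters, and that a new exponent appears:
\begin{equation}\label{eq:beta}
\beta^*(\kappa)=\big(\sqrt{1+\kappa}-\sqrt{\kappa}\big)^2=1-\frac{2}{r^*(\kappa)},
\qquad r^*(\kappa)=1+\sqrt{1+1/\kappa}.
\end{equation}
The ratio $\kappa$ is defined in Section \ref{sect:2}. A model problem of ratio $\kappa$ is to minimize $\E[\int_0^1u^2\dd t+\phi(x(1))]$, where $\dd x=D(t)u\,\dd W$, $|D|=1$ and $0\le\phi(x)\le\kappa|x|^2+\mathrm{const}$.

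Under the smoothness and coercivity assumptions (H1)--(H2) below, and for bounded test controls, we prove the necessary condition for every $\beta\le1/3$ with $\beta<\beta^*(\kappa)$. For every $\beta>\beta^*(\kappa)$ we construct a smooth two-dimensional problem of ratio $\kappa$ in which it fails. For a scalar forward state, we prove the order $1/3$ whatever the value of $\kappa$.

We now describe the method and its sources. The order is governed by the moments that near optimality forces on the control. We prove a reverse H\"older inequality up to a stopping time, after which the control has energy $O(\varepsilon)$. The self-improvement of such inequalities is due to Gehring \cite{G}; see \cite{Ka} for martingales, and \cite{GG,MaS} for minimizers and minimizing sequences of variational integrals. The number $r^*(\kappa)$ is the sharp one-dimensional Gehring exponent of D'Apuzzo and Sbordone \cite{DS} and Korenovskii \cite{Ko}. For an FBSDE, changing the control after a stopping time also changes $y$ before that time. We therefore make the change only with small probability, so that the adjoint of $y$ accounts for its effect on the past.

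The counterexample uses a zigzag martingale of the kind introduced by Burkholder \cite{Bu}, also known as a staircase laminate \cite{F}. We build a smooth cost for which this martingale is optimal and its truncations violate the necessary condition. In dimension one there are, at every scale, points where a parabola touches a value function from below. A continuous scalar path cannot go around them, and this excludes the staircase.

Section \ref{sect:2} formulates the problem, and Section \ref{sect:3} states the results. The examples, which prove the lower bound, are in Section \ref{sect:4}. Section \ref{sect:5} concludes. The Appendix proves the necessary condition.

\section{Notation and preliminaries}\label{sect:2}

Let $W$ be a one-dimensional Brownian motion on $[0,\infty)$, with augmented natural filtration $\{\cF_t\}$. We write $\E_\tau=\E[\,\cdot\,|\cF_\tau]$ and $\E[\xi;\cA]=\E[\xi\one_\cA]$. For a process $f$ and $r\ge2$, put
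\[
\|f\|_r=\Big(\E\Big(\int_0^1|f(t)|^2\dd t\Big)^{r/2}\Big)^{1/r}.
\]
The letter $K$ denotes a constant that may change from line to line. It depends on the data and on fixed parameters, but never on $\varepsilon$ or on the $\varepsilon$-optimal control.

\subsection{Formulation of the Problem and Basic Assumptions}

Let $\U\subset\R^d$ be a nonempty Borel set. A control is \textit{admissible} if it is progressively measurable, takes values in $\U$ and has $\|u\|_2<\infty$. The state $(x,y,z)\in\R^n\times\R^m\times\R^m$ solves
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
\dd x&=(Ax+Bu)\dd t+(Cx+Du)\dd W,& x(0)&=x_0,\\
\dd y&=-(ax+by+cu)\dd t+z\,\dd W,& y(1)&=Mx(1).
\end{aligned}\right.
\end{equation}
Here $A,B,C,D,a,b,c$ are bounded measurable deterministic matrix functions of $t$, and $M$ is a constant matrix. We write $\|D\|$ for the supremum of the operator norm of $D(t)$. The cost is
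\[
J(u)=\E\Big[\int_0^1l(t,x,y,u)\dd t+\phi(x(1))+\gamma(y(0))\Big].
\]
We denote by $l'$ and $l''$ the gradient and the Hessian of $l$ in $(x,y)$.

\begin{enumerate}
\item[\textbf{(H1)}] The function $l$ is Borel. The functions $l(t,\cdot,\cdot,u)$, $\phi$ and $\gamma$ are $C^2$, with Hessians that are bounded and Lipschitz uniformly in $(t,u)$. For some $L$, we have $|l(t,0,0,u)|\le L(1+|u|^2)$ and $|l'(t,0,0,u)|\le L(1+|u|)$.
\item[\textbf{(H2)}] We have $\phi\ge0$, $\gamma\ge0$ and $l\ge\lambda|u|^2$ for some $\lambda>0$.
\end{enumerate}

Fix $u_0\in\U$. Let $J_0(t,\zeta)$ be the value of $\E[\int_t^1l\,\dd s+\phi(x(1))]$ when the system starts from $x(t)=\zeta$ and uses the constant control $u_0$. By (H1), there are $\Lambda,L_0>0$ such that
\begin{equation}\label{eq:Lambda}
J_0(t,\zeta)\le\Lambda|\zeta|^2+L_0\qquad\text{for all }(t,\zeta).
\end{equation}

\begin{definition}
Let $\kappa>0$. The problem has \textbf{ratio} $\kappa$ if (H1), (H2) and \eqref{eq:Lambda} hold with $\Lambda\|D\|^2\le\kappa\lambda$.
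\end{definition}

\begin{definition}
Let $0<\varepsilon\le1$. An admissible $u$ is \textbf{$\varepsilon$-optimal} if $J(u)\le\inf J+\varepsilon$.
\end{definition}

Every problem that satisfies (H1)--(H2) has some finite ratio. By (H2), every $\varepsilon$-optimal control has $\|u\|_2\le K$.

Define deterministic matrices $\Pi$ and $G$ by $-\dot\Pi=\Pi A+b\Pi+a$, $\Pi(1)=M$, and $\dot G=Gb$, $G(0)=I$. It\^o's formula gives
\begin{equation}\label{eq:y}
y(t)=\Pi(t)x(t)+G(t)^{-1}\E_t\int_t^1G(c+\Pi B)u\,\dd s .
\end{equation}
The usual SDE estimate and Doob's inequality then give, for every stopping time $\tau\le1$,
\begin{equation}\label{eq:cond}
\E_\tau\sup_{\tau\le t\le1}\big(|x(t)|^2+|y(t)|^2\big)\le K\Big(|x(\tau)|^2+\E_\tau\int_\tau^1|u|^2\dd t\Big).
\end{equation}

\section{Main Result}\label{sect:3}

\subsection{Necessary Condition of Near Optimality}

For an admissible $u$, evaluate all derivatives along $(x,y,u)$. The first order adjoint equations are
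\begin{equation}\label{eq:adj1}
\left\{
\begin{aligned}
-\dd p&=(A^\top p-a^\top q+C^\top k+l_x)\dd t-k\,\dd W,& p(1)&=\phi_x(x(1))-M^\top q(1),\\
\dd q&=(b^\top q-l_y)\dd t,& q(0)&=-\gamma_y(y(0)).
\end{aligned}\right.
\end{equation}
With $\hat\Pi=\binom{I}{\Pi}$, the second order adjoint equation is
\begin{equation}\label{eq:adj2}
\left\{
\begin{aligned}
-\dd P&=\big(A^\top P+PA+C^\top PC+C^\top Q+QC+\hat\Pi^\top l''\hat\Pi\big)\dd t-Q\,\dd W,\\
P(1)&=\phi_{xx}(x(1)).
\end{aligned}\right.
\end{equation}
If $\|u\|_2\le K$, standard estimates \cite{YZ} give $\E\sup_t(|p|^2+|q|^2)+\|k\|_2^2\le K$. The data of \eqref{eq:adj2} are bounded. Hence $|P|\le K$ and $\E_\tau\int_\tau^1|Q|^2\dd t\le K$ for all $\tau$, and so $\|Q\|_r\le K$ for each finite $r$.

For an admissible test control $v$, set
\begin{align*}
\Delta(t,v)&=\langle B^\top p+D^\top k-c^\top q,\,v-u\rangle+l(t,x,y,v)-l(t,x,y,u)+\tfrac12\langle PD(v-u),D(v-u)\rangle,\\
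\cI(u,v)&=\E\int_0^1\Delta(t,v(t))\,\dd t .
\end{align*}
We say that \textit{the necessary condition holds with order $\beta$} if, for every $N_0>0$, there is $K$ such that
\begin{equation}\label{eq:NC}
\cI(u,v)\ge-K\varepsilon^\beta
\end{equation}
for all $\varepsilon\in(0,1]$, all $\varepsilon$-optimal $u$ and all admissible $v$ with $|v|\le N_0$. This covers the constant test controls used in \cite{ZHL}.

\begin{theorem}\label{thm:upper}
Assume (H1)--(H2), and let the problem have ratio $\kappa$.
\begin{enumerate}
\item[(i)] For any $n$, the necessary condition holds with every order $\beta\in(0,1/3]$ such that $\beta<\beta^*(\kappa)$.
\item[(ii)] If $n=1$, it holds with order $1/3$, for all $\kappa$, $m$ and $d$.
\end{enumerate}
\end{theorem}

\subsection{Sharpness of the Order}

\begin{theorem}\label{thm:lower}
Let $\kappa>0$ and $\beta>\beta^*(\kappa)$. There are a problem of ratio $\kappa$ and a constant $c_0>0$ such that, for every $\varepsilon\in(0,1]$, some bounded $\varepsilon$-optimal control $u^\varepsilon$ satisfies
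\[
\cI(u^\varepsilon,0)\le-c_0\varepsilon^\beta .
\]
In this problem $n=2$, $m=d=1$, $\U=\R$, $l=u^2$ and $\gamma=0$. The only nonzero coefficient in \eqref{eq:state} is $D$. The function $\phi$ is $C^\infty$, and each of its derivatives of order at least two is bounded.
\end{theorem}

The function $\beta^*$ is decreasing, with $\beta^*(1/3)=1/3$ and $\beta^*(\kappa)\sim1/(4\kappa)$ as $\kappa\to\infty$. Adding idle coordinates extends Theorem \ref{thm:lower} to every $n\ge2$. The two theorems therefore give the following.

\begin{corollary}
Fix $n\ge2$, and call $\beta$ valid if the necessary condition holds with order $\beta$ for every problem of ratio $\kappa$ with $x\in\R^n$. Then all $\beta<1/3$ are valid if and only if $\kappa\le1/3$. For $\kappa\ge1/3$, the supremum of the valid orders is $(\sqrt{1+\kappa}-\sqrt\kappa)^2$.
\end{corollary}

\begin{remark}
Inequality \eqref{eq:NC} is the normalized form, in expectation, of the inequality in \cite[Theorem 1]{ZHL}, which contains multipliers $(\theta_0,\theta_1)$. The proof there gives $q(1)=\theta_1$. Since $q$ is proportional to $\theta_0$, nontrivial multipliers have $\theta_0>0$, and we have divided by $\theta_0$. The sign of $b^\top q$ in \eqref{eq:adj1} is the one dictated by the Hamiltonian of \cite{ZHL}. Lipschitz continuity of the Hessians is not listed in (H1) of \cite{ZHL}, but it is used in the estimates for the second order adjoint there.
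\end{remark}

\begin{remark}
In place of $P$, \cite{ZHL} uses the upper left entry $P_1$ of a $2\times2$ adjoint matrix. The two agree when $l$ does not depend on $y$, as in both examples of Section \ref{sect:4}. In general one must let $y$ move with $x$, as Hu \cite{H} does, and this produces $\hat\Pi$ in \eqref{eq:adj2}. To see the need, take $\U=\{0,1\}$, $x_0=0$, $D=M=1$, $l=y^2-x^2$ and all other data zero. Then $y=x$, so $u=0$ is optimal. But $P_1=-2(1-t)$, and the integral formed with $P_1$ equals $-1/2$ for $v=1$.
\end{remark}

\section{Examples}\label{sect:4}

In both examples, $D$ is the only nonzero coefficient, $\gamma=0$ and $l$ depends only on $u$. Thus $y=z=q=0$ and
\[
\dd x=Du\,\dd W,\qquad p(t)=\E_t\phi_x(x(1)),\qquad P(t)=\E_t\phi_{xx}(x(1)).
\]

\begin{example}[\textbf{Coercivity cannot be dropped}]
Let $n=d=1$, $\U=\R$, $D=1$, $x_0=0$, $l=0$ and $\phi=1-\cos x$. Then (H1) holds and $\inf J=0$. Take an odd multiple $N$ of $\pi$ and an event $\cA\in\cF_{1/2}$ of probability $\varepsilon/2$. By martingale representation, there is a control $u$ supported on $[\frac12,1]\times\cA$ with
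\[
x(1)=N\one_\cA\operatorname{sgn}\big(W(1)-W(\tfrac12)\big).
\]
Then $J(u)=\varepsilon$ and $p=k=0$, while $P=-1$ on $[\frac12,1]\times\cA$. Hence $\cI(u,0)=-\varepsilon N^2/4$, which is unbounded below for fixed $\varepsilon$.
\end{example}

\begin{example}[\textbf{Proof of Theorem \ref{thm:lower}}]
We may assume $\beta<1$. Put $r=2/(1-\beta)$, so that $r>r^*(\kappa)$. Choose $\kappa_0\in(0,\kappa)$ with $r^*(\kappa_0)<r$, and define $\alpha\in(0,\pi/2)$ by $\cos^2\alpha=\kappa_0/\kappa$. We describe the point $x=(f\cos\alpha,g\sin\alpha)$ by its coordinates $[f,g]$, and set
\[
V[f,g]=\kappa_0f^2-(1+\kappa_0)g^2 .
\]
Then $V(x)\le\kappa|x|^2$. The vectors $\mathbf d_j=[1,(-1)^{j+1}]$ satisfy $|\mathbf d_j|=1$ and $V(\mathbf d_j)=-1$. Let
\[
D(t)=\mathbf d_j\quad\text{on }I_j=[1-2^{-j},1-2^{-j-1}),\quad j\ge0,\qquad l=u^2 .
\]
By It\^o's formula, $\E V(x(1))=V(x_0)-\|u\|_2^2$. Therefore every admissible control satisfies
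\begin{equation}\label{eq:JV}
J(u)=V(x_0)+\E(\phi-V)(x(1)).
\end{equation}

\medskip\noindent\textbf{Step 1 (The staircase).}
Fix $s$ with $r^*(\kappa_0)<1/s<r$. The first inequality gives $s<1/2$ and $V[1-s,s]>0$. For $\varrho>1$, put
\[
\mu=\frac{\varrho-1}{\varrho+1},\qquad \varpi=\frac{s}{s+\varrho-1},\qquad r_0=\frac{\log(1/\varpi)}{\log\varrho}.
\]
As $\varrho\downarrow1$, we have $\mu\to0$ and $r_0\to1/s$. Fix $\varrho$ so close to $1$ that $2<r_0<r$, $V[1,\mu]>0$ and $V[1-s,\mu+s]>0$. Define
\[
\mathbf a_j=\varrho^j[1,(-1)^j\mu],\qquad \mathbf b_j=\varrho^j[1-s,(-1)^j(\mu+s)],\qquad x_0=\mathbf a_0 .
\]
Direct computation gives
\begin{equation}\label{eq:stair}
\mathbf a_{j+1}=\mathbf a_j+(\varrho-1)\varrho^j\mathbf d_j,\qquad \mathbf b_j=\mathbf a_j-s\varrho^j\mathbf d_j .
\end{equation}
These points form geometric sequences on four distinct rays, so their mutual distances are bounded below.

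\medskip\noindent\textbf{Step 2 (The terminal cost).}
Let $\chi=1+f^2+g^2$. By homogeneity, we can choose $\eta\in(0,1)$ such that $V\ge2\eta\chi$ at all $\mathbf a_j$ and $\mathbf b_j$, and such that $\eta(f^2+g^2)\le\kappa|x|^2$ everywhere. Let $\vartheta$ be the mollification of $t\mapsto t^+$ by an even kernel supported in $[-\eta,\eta]$. Then $t^+\le\vartheta(t)\le\max(t,\eta)$. The function $\phi_0=\chi\,\vartheta(V/\chi)$ satisfies
\[
V^+\le\phi_0\le\kappa|x|^2+1,\qquad \phi_0=V\ \text{ near each }\mathbf a_j\text{ and }\mathbf b_j .
\]
It is the restriction to the plane $\{(1,f,g)\}$ of a smooth function on $\R^3\setminus\{0\}$ that is homogeneous of degree two. Hence its derivatives of order at least two are bounded.

Take $\psi\in C_c^\infty(\R^2)$ with $0\le\psi\le1$ and $\psi(x)=1-|x|^2$ near $0$. Choose its support so small that the translates $\psi(\cdot-\mathbf a_j)$ have disjoint supports containing no $\mathbf b_i$. Set
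\[
\phi=\phi_0+\sum_{j\ge0}\psi(\cdot-\mathbf a_j).
\]
Then $\phi$ has the required smoothness, and $V^+\le\phi\le\kappa|x|^2+2$. With $u_0=0$, $\lambda=1$ and $\Lambda=\kappa$, the problem has ratio $\kappa$. By \eqref{eq:JV}, $\inf J\ge V(x_0)$.

\medskip\noindent\textbf{Step 3 (The controls).}
Let $\cB_j$ be the event that the increment of $W$ over $I_j$ exceeds $\alpha_0|I_j|^{1/2}$, where $\alpha_0$ is chosen so that $\PP(\cB_j)=\varpi$. Write $\one_{\cB_j}=\varpi+\int_{I_j}\varphi_j\dd W$. The integrand $\varphi_j$ is positive and depends only on the increments of $W$ in $I_j$. By Brownian scaling, the number $\E[\int_{I_j}\varphi_j^2\dd t;\cB_j]>0$ does not depend on $j$.

Put $\cA_0=\Omega$ and $\cA_j=\cB_0\cap\dots\cap\cB_{j-1}$. For $i\ge1$, define
\[
u_i=\sum_{j<i}(s+\varrho-1)\varrho^j\,\one_{\cA_j}\one_{I_j}\varphi_j .
\]
By \eqref{eq:stair}, on $\cA_j$ the state moves during $I_j$ from $\mathbf a_j$ to $\mathbf a_{j+1}$ if $\cB_j$ occurs. Otherwise it moves to $\mathbf b_j$ and stays there. Thus $x(1)=\mathbf a_i$ on $\cA_i$, and $x(1)\in\{\mathbf b_0,\dots,\mathbf b_{i-1}\}$ off $\cA_i$. By \eqref{eq:JV}, $J(u_i)=V(x_0)+\varpi^i$, so $u_i$ is $\varpi^i$-optimal.

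\medskip\noindent\textbf{Step 4 (The error).}
Let $V''$ be the constant Hessian of $V$, so that $\langle V''D,D\rangle=-2$. At every possible value of $x(1)$ we have $\phi_x=V_x$. Also $\phi_{xx}(x(1))=V''-2\cdot\one_{\cA_i}I$. Hence
\[
p=V''x,\qquad k=V''Du_i,\qquad P=V''-2\,\PP(\cA_i|\cF_t)I,
\]
and therefore
\[
\Delta(t,0)=2u_i^2-u_i^2-\big(1+\PP(\cA_i|\cF_t)\big)u_i^2=-\PP(\cA_i|\cF_t)\,u_i^2 .
\]
Keeping only the contribution of $I_{i-1}$, we obtain a constant $c_1>0$, independent of $i$, with
\[
\cI(u_i,0)=-\E\Big[\int_0^1u_i^2\dd t;\cA_i\Big]\le-c_1\varrho^{2i}\varpi^i=-c_1(\varpi^i)^{1-2/r_0}\le-c_1(\varpi^i)^\beta .
\]

Given $\varepsilon$, choose $i$ with $\varpi^i\le\varepsilon/2<\varpi^{i-1}$. It remains to make the control bounded. Truncate $u_i$ at a level tending to infinity. The truncated controls and their processes $k$ converge in $\|\cdot\|_2$, while their processes $P$ are uniformly bounded and converge in measure. So $J$ and $\cI(\cdot,0)$ converge. A sufficiently high truncation $u^\varepsilon$ is therefore $\varepsilon$-optimal and has $\cI(u^\varepsilon,0)\le-\frac12c_1(\varpi\varepsilon/2)^\beta$. This proves Theorem \ref{thm:lower}. \hfill$\Box$
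\end{example}

\begin{remark}
The time dependence of $D$ serves only to keep the control scalar. The same proof works with constant coefficients if we take $d=2$, $D=I$, $l=|u|^2$ and the nonconvex domain $\U=\R\mathbf d_0\cup\R\mathbf d_1$.
\end{remark}

\section{Concluding Remarks}\label{sect:5}

Under (H1)--(H2), the range $\beta<1/3$ of \cite{ZHL} extends to unbounded control domains, endpoint included, when the forward state is scalar. In higher dimensions it extends to all problems of ratio $\kappa$ exactly when $\kappa\le1/3$. Beyond that value, the critical order is $\beta^*(\kappa)$. We have not decided whether the critical order itself is valid. We have also not examined orders above $1/3$, except that Theorem \ref{thm:lower} excludes all $\beta>\beta^*(\kappa)$ when $n\ge2$.

\appendix
\section*{Appendix}
\section{The Proof of Theorem \ref{thm:upper}}

Throughout, (H1)--(H2) hold, $u$ is $\varepsilon$-optimal, and $x,y,p,q,k,P,Q$ are its state and adjoint processes. The main task is to prove the following moment estimate.

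\begin{proposition}\label{prop}
Let $r>2$, and suppose that $r<r^*(\kappa)$ or $n=1$. There is a stopping time $\sigma\le1$ such that
\[
\|u\one_{[0,\sigma)}\|_r\le K,\qquad \E\big[1+|x(\sigma)|^2;\sigma<1\big]+\E\int_\sigma^1|u|^2\dd t\le K\varepsilon .
\]
\end{proposition}

We first prove four lemmas. The first converts moments into an order of error. It is an $L^r$ version for FBSDEs of the spike estimate in \cite{JX}, and it uses diffuse spike sets as in \cite{LY}.

\begin{lemma}\label{lem:spike}
Let $2<r\le3$ and $N_1>0$. If $v$ is admissible and $\|v-u\|_r\le N_1$, then $\cI(u,v)\ge-K\varepsilon^{1-2/r}$.
\end{lemma}

\begin{proof}
Fix $\rho\in(0,1]$. Let $E_j=\{t\in[0,1]:jt-\lfloor jt\rfloor<\rho\}$ and $w_j=\one_{E_j}(v-u)$. Then $u+w_j$ is admissible. For $f\in L^1(0,1)$ we have $\int_{E_j}f\to\rho\int_0^1f$. Applying this pathwise, with dominated convergence, gives
\begin{equation}\label{eq:diffuse}
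\|\one_{E_j}f\|_{r'}\to\rho^{1/2}\|f\|_{r'}\qquad\text{whenever }\|f\|_{r'}<\infty .
\end{equation}
In this proof, $\alpha_j\lesssim\alpha$ means $\limsup_j\alpha_j\le K\alpha$, with $K$ independent of $\rho$.

Let $\Theta=(X,Y)$ be the change in $(x,y)$ caused by $w_j$, and put $e=Y-\Pi X$. A star denotes the supremum of the norm over $[0,1]$. By the SDE estimate, \eqref{eq:y} and Doob's inequality,
\[
\|X^*\|_{L^r}\le K\|w_j\|_r\lesssim\rho^{1/2},\qquad
\|e^*\|_{L^r}\le K\rho^{1/2}\|w_j\|_r\lesssim\rho .
\]
Taylor's formula gives
\[
J(u+w_j)-J(u)=\E\int_{E_j}\big[l(t,x,y,v)-l(t,x,y,u)\big]\dd t+\mathcal L_1+\tfrac12\mathcal L_2+\mathcal R,
\]
where
\begin{align*}
\mathcal L_1&=\E\Big[\int_0^1\langle l',\Theta\rangle\dd t+\langle\phi_x,X(1)\rangle+\langle\gamma_y,Y(0)\rangle\Big],\\
\mathcal L_2&=\E\Big[\int_0^1\langle l''\hat\Pi X,\hat\Pi X\rangle\dd t+\langle\phi_{xx}X(1),X(1)\rangle\Big],\\
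|\mathcal R|&\le K\E\Big[(\Theta^*)^r+e^*(X^*+e^*)+\Theta^*\!\int_{E_j}\big(1+|x|+|y|+|u|+|v|+\Theta^*\big)\dd t\Big].
\end{align*}
The first term in the last line bounds the Taylor remainders, which are at most $K\min(|\Theta|^2,|\Theta|^3)$. The second accounts for replacing $\Theta$ by $\hat\Pi X$ in the quadratic terms; note that $Y(0)=e(0)$. The third bounds the change of $l(\cdot,v)-l(\cdot,u)$ when the state moves by $\Theta$. Hence $|\mathcal R|\lesssim\rho^{r/2}+\rho^{3/2}$.

It\^o's formula for $\langle p,X\rangle+\langle q,Y\rangle$ and for $\langle PX,X\rangle$ gives
\begin{align*}
\mathcal L_1&=\E\int_0^1\langle B^\top p+D^\top k-c^\top q,w_j\rangle\dd t,\\
\mathcal L_2&=\E\int_0^1\langle PDw_j,Dw_j\rangle\dd t+2\E\int_0^1\langle X,(PB+C^\top PD+QD)w_j\rangle\dd t .
\end{align*}
The stochastic integrals have mean zero, since $X^*\in L^r$ and $Q$ has all moments. By H\"older's inequality and \eqref{eq:diffuse}, the last term is bounded in absolute value by
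\[
K\|X^*\|_{L^r}\,\|w_j\|_r\,\|\one_{E_j}(1+|Q|)\|_{r/(r-2)}\lesssim\rho^{3/2}.
\]
Letting $j\to\infty$, we get $-\varepsilon\le\rho\,\cI(u,v)+K\rho^{r/2}$. Take $\rho=\varepsilon^{2/r}$.
\end{proof}

The next lemma replaces dynamic programming. For a stopping time $\tau\le1$ and an admissible $u'$ with state $(x',y')$, put
\[
F_\tau(u')=\int_\tau^1l(t,x',y',u')\dd t+\phi(x'(1))-\langle q(\tau),y'(\tau)\rangle .
\]
Here $q$ is always the adjoint process of $u$. Pricing $y'(\tau)$ by a multiplier is familiar from recursive contracts \cite{MM}.

\begin{lemma}\label{lem:restart}
If $u'=u$ on $[0,\tau)$, then for every $\rho\in(0,1)$,
\[
\E\big[F_\tau(u)-F_\tau(u')\big]\le K\rho\|u'-u\|_2^2+\varepsilon/\rho ,
\]
with $K$ independent of $\rho$, $\tau$ and $u'$.
\end{lemma}

\begin{proof}
On $[0,\tau]$ we have $x'=x$. With $Y=y'-y$, the process $\langle q,Y\rangle$ has drift $-\langle l_y,Y\rangle$ there. Hence
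\[
\langle\gamma_y,Y(0)\rangle+\E\int_0^\tau\langle l_y,Y\rangle\dd t=-\E\langle q(\tau),Y(\tau)\rangle .
\]
Since the Hessians are bounded, it follows that
\begin{equation}\label{eq:basic}
-\varepsilon\le J(u')-J(u)\le\E\big[F_\tau(u')-F_\tau(u)\big]+K\Big(|Y(0)|^2+\E\int_0^\tau|Y|^2\dd t\Big).
\end{equation}

We apply this to a control that switches to $u'$ with probability $\rho$. For $h>0$, let $\tau_h=(\tau+h)\wedge1$ and $\cB_h=\{W(\tau+h)-W(\tau)>\alpha_0\sqrt h\}$, where $\alpha_0$ is chosen so that $\PP(\cB_h)=\rho$. Define the admissible controls
\[
u'_h=u+\one_{(\tau_h,1]}(u'-u),\qquad u_h=u+\one_{\cB_h}(u'_h-u).
\]
The event $\cB_h\in\cF_{\tau+h}$ is independent of $\cF_\tau$. Also $\E_{\tau+h}\xi\to\E_\tau\xi$ in $L^i$ as $h\downarrow0$, for $\xi\in L^i$ and $i=1,2$. Therefore
\begin{equation}\label{eq:mix}
\xi_h\to\xi\text{ in }L^i\quad\Longrightarrow\quad\E_\tau[\one_{\cB_h}\xi_h]\to\rho\,\E_\tau\xi\text{ in }L^i .
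\end{equation}

On $[\tau_h,1]$, the state of $u_h$ equals that of $u_h'$ on $\cB_h$ and that of $u$ off $\cB_h$. So
\[
F_{\tau_h}(u_h)-F_{\tau_h}(u)=\one_{\cB_h}\big[F_{\tau_h}(u'_h)-F_{\tau_h}(u)\big].
\]
Since $\|u_h'-u'\|_2\to0$, the bracket tends to $F_\tau(u')-F_\tau(u)$ in $L^1$.

By \eqref{eq:y}, the change $Y_h$ in $y$ caused by $u_h$ satisfies, for $t\le\tau_h$,
\[
Y_h(t)=G(t)^{-1}\E_t[\one_{\cB_h}\xi_h],\qquad \xi_h=\int_{\tau_h}^1G(c+\Pi B)(u'-u)\dd s .
\]
Splitting the time integral at $\tau$ and using Doob's inequality, we find
\[
|Y_h(0)|^2+\E\int_0^{\tau_h}|Y_h|^2\dd t\le K\E\big|\E_\tau[\one_{\cB_h}\xi_h]\big|^2+Kh\,\E|\xi_h|^2 .
\]
By \eqref{eq:mix}, the upper limit of the right side is at most $K\rho^2\|u'-u\|_2^2$. Apply \eqref{eq:basic} to $(u_h,\tau_h)$ and let $h\downarrow0$. This gives $-\varepsilon\le\rho\,\E[F_\tau(u')-F_\tau(u)]+K\rho^2\|u'-u\|_2^2$.
\end{proof}

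Let $S(t)=\E_t\int_t^1|u|^2\dd s$, in its continuous version.

\begin{lemma}\label{lem:RH}
Fix $\mu_2>\mu_1>\Lambda/\lambda$. There is a constant $N\ge1$, independent of $u$ and $\varepsilon$, with the following properties. Put
\[
R=\big(|x|^2+N^2|q|^2+N^2\big)^{1/2},\quad \bar R(t)=\max_{s\le t}R(s),\quad \tau=\inf\{t:S(t)\ge\mu_2R(t)^2\}\wedge1 .
\]
\begin{enumerate}
\item[(a)] For every stopping time $\sigma\le1$, $\ \E\int_\sigma^1|u|^2\dd t\le\mu_1\E[R(\sigma)^2;\sigma<1]+K\varepsilon$.
\item[(b)] $\E[R(\tau)^2;\tau<1]\le K\varepsilon$.
\item[(c)] For every stopping time $\sigma\le\tau$ and every $r>2$, $\ \|u\one_{[0,\sigma)}\|_r^r\le K\E\bar R(\sigma)^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u'$ equal $u$ before $\sigma$ and $u_0$ afterwards. Put $\mathcal E=\E\int_\sigma^1|u|^2\dd t$. Then
\[
\|u'-u\|_2^2\le2\mathcal E+K\PP(\sigma<1),\qquad \E|y'(\sigma)-y(\sigma)|^2\le K\|u'-u\|_2^2 .
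\]
On $\{\sigma=1\}$ we have $F_\sigma(u)=F_\sigma(u')$. On $\{\sigma<1\}$, use (H2) for $u$, and use the strong Markov property and \eqref{eq:Lambda} for $u'$. Lemma \ref{lem:restart} and Young's inequality give
\[
\lambda\mathcal E\le\E\big[\Lambda|x(\sigma)|^2+\rho^{-1}|q(\sigma)|^2+K;\sigma<1\big]+K\rho\,\mathcal E+\varepsilon/\rho .
\]
Choose $\rho$ so small that $\mu_1(\lambda-K\rho)\ge\Lambda$, and then choose $N$ large.

(b) On $\{\tau<1\}$ we have $S(\tau)\ge\mu_2R(\tau)^2$. So (a) gives $(\mu_2-\mu_1)\E[R(\tau)^2;\tau<1]\le K\varepsilon$.

(c) This is the Garsia--Neveu argument. Let $Z(t)=\int_0^{t\wedge\sigma}|u|^2\dd s$. By stopping earlier and using monotone convergence, we may assume that $Z$ is bounded. For $t<\sigma$, we have $\E_t[Z(1)-Z(t)]\le S(t)\le\mu_2R(t)^2$. Hence
\[
\E Z(1)^{r/2}=\frac r2\,\E\int_0^\sigma\big(Z(1)-Z(t)\big)\,\dd\big(Z(t)^{r/2-1}\big)\le\frac{r\mu_2}2\,\E\big[\bar R(\sigma)^2Z(1)^{r/2-1}\big].
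\]
H\"older's inequality finishes the proof.
\end{proof}

From now on, $R$, $\bar R$ and $\tau$ are as in Lemma \ref{lem:RH}. Note that $1\le R(0)\le K$. Let $T_s=\inf\{t:R(t)\ge s\}$, with $\inf\emptyset=\infty$. The last lemma says that a scalar state is unlikely to grow by a fixed large factor in a short time.

\begin{lemma}\label{lem:scalar}
Let $n=1$. There are constants $\Gamma>1$ and $K$ with the following property. Let $s>R(0)$ and $0\le t_0<t_1\le1$, with $h=t_1-t_0<1$. Put $\cA=\{t_0\le T_s<\tau\wedge t_1\}$. Then
\[
\PP\big(\cA\cap\{T_{\Gamma s}<t_1\}\big)\le K\sqrt h\,\PP(\cA)+\frac{K\varepsilon}{\sqrt h\,s^2}.
\]
\end{lemma}

\begin{proof}
All constants in this proof are independent of $s$, $t_0$ and $t_1$. Write $T=T_s$. On $\cA$ we have $R(T)=s$ and $S(T)\le\mu_2s^2$. Choose an $\cF_T$-measurable $\bar q$ with finitely many values such that $|\bar q|\le s$, and $|\bar q-q(T)|\le\sqrt h\,s$ on $\cA$. By \eqref{eq:cond} and \eqref{eq:adj1},
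\begin{equation}\label{eq:apriori}
\begin{aligned}
\E\Big[\sup_{[T,1]}(|x|^2+|y|^2)+\int_T^1|u|^2\dd t;\cA\Big]&\le Ks^2\PP(\cA),\\
\E\Big[\sup_{[T,t_1]}|q-\bar q|^2;\cA\Big]&\le Khs^2\PP(\cA).
\end{aligned}
\end{equation}

\textit{Two contact points.} Fix one value of $\bar q$. Let $\zeta\in\R$, and let $w$ be an admissible control on $[t_1,1]$ that is adapted to $W(\cdot)-W(t_1)$. If $(\tilde x,\tilde y)$ is the corresponding state with $\tilde x(t_1)=\zeta$, put
\[
\cJ(\zeta,w)=\E\Big[\int_{t_1}^1l(t,\tilde x,\tilde y,w)\dd t+\phi(\tilde x(1))-\langle\bar q,\tilde y(t_1)\rangle\Big].
\]
Fix $\lambda'>0$ with $\lambda'\|D\|^2\le\lambda/2$. Since $|\tilde y(t_1)|\le K(|\zeta|+\|w\|_2)$, there is $K_1$ such that
\[
\cJ(\zeta,w)+\lambda'\zeta^2\ge\tfrac12\big(\lambda\|w\|_2^2+\lambda'\zeta^2\big)-K_1s^2,\qquad \cJ(\pm3s,u_0)+9\lambda's^2\le K_1s^2 .
\]
Let $K_2=2K_1+1$. For each sign, choose $(\zeta_\pm,w_\pm)$ that minimizes
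\begin{equation}\label{eq:contact}
\cJ(\zeta,w)+\lambda'\zeta^2\mp K_2s\zeta
\end{equation}
up to an error $\sqrt h\,s^2$. Comparison with $(\pm3s,u_0)$ gives
\[
\tfrac12\big(\lambda\|w_\pm\|_2^2+\lambda'\zeta_\pm^2\big)+2K_2s^2\le\pm K_2s\zeta_\pm .
\]
Thus $2s\le\pm\zeta_\pm\le K_3s$ with $K_3=2K_2/\lambda'$, and $\|w_\pm\|_2\le Ks$. Make these choices for each value of $\bar q$. On $\cA$ we then have $\zeta_-<x(T)<\zeta_+$.

\textit{Little energy is spent after contact.} Let $\cA'\subset\cA$ be the event that $x$ hits $\{\zeta_-,\zeta_+\}$ during $[T,t_1)$. Let $\sigma$ be the first such time on $\cA'$, and put $\sigma=1$ off $\cA'$. On $\cA'$, let $(\zeta,w)$ be the pair with $\zeta=x(\sigma)$. Define $u'=u$ on $[0,\sigma)$. On $\cA'$, put $u'=u_0$ on $[\sigma,t_1)$ and $u'=w$ on $[t_1,1]$.

The first bound in \eqref{eq:apriori} also holds for $(x',y',u')$, with $\sigma$ and $\cA'$ in place of $T$ and $\cA$. In particular, $\|u'-u\|_2^2\le Ks^2\PP(\cA)$. Write $\cO$ for any quantity bounded in absolute value by $K\sqrt h\,s^2\PP(\cA)$. Since $t_1-\sigma\le h$ on $\cA'$, It\^o's formula, \eqref{eq:apriori} and the Cauchy--Schwarz inequality give
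\begin{equation}\label{eq:short}
\begin{gathered}
\E\big[\langle\bar q,y(t_1)\rangle-\langle q(\sigma),y(\sigma)\rangle;\cA'\big]=\cO,\qquad
\E\big[s\operatorname{sgn}(\zeta)(x(t_1)-\zeta);\cA'\big]=\cO,\\
\E\big[x(t_1)^2-\zeta^2;\cA'\big]\le\|D\|^2\mathcal E+\cO,\qquad\text{where }\mathcal E=\E\Big[\int_\sigma^{t_1}|u|^2\dd t;\cA'\Big].
\end{gathered}
\end{equation}
The martingale terms vanish because $\bar q\one_{\cA'}$ and $\zeta\one_{\cA'}$ are $\cF_\sigma$-measurable. The first relation holds for $y'$ as well.

For almost every fixed path of $W$ up to $t_1$, the control $u$ on $[t_1,1]$ is one of the controls allowed in $\cJ$. This is the usual conditioning argument; see \cite{CTT}. By the choice made in \eqref{eq:contact}, we therefore have on $\cA'$
\begin{multline*}
\E_{t_1}\Big[\int_{t_1}^1l(t,x,y,u)\dd t+\phi(x(1))-\langle\bar q,y(t_1)\rangle\Big]\\
\ge\cJ(\zeta,w)-\lambda'\big(x(t_1)^2-\zeta^2\big)+K_2s\operatorname{sgn}(\zeta)\big(x(t_1)-\zeta\big)-\sqrt h\,s^2 .
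\end{multline*}
Combining this with \eqref{eq:short}, and with (H2) on $[\sigma,t_1]$, gives
\[
\E[F_\sigma(u);\cA']\ge\E[\cJ(\zeta,w);\cA']+\tfrac\lambda2\mathcal E+\cO .
\]
For $u'$, the expected running cost on $[\sigma,t_1]$ is $\cO$. Moreover,
\[
\E\big[|x'(t_1)-\zeta|^2;\cA'\big]\le Khs^2\PP(\cA),\qquad
|\cJ(\zeta',w)-\cJ(\zeta,w)|\le K\big(s+|\zeta'-\zeta|\big)|\zeta'-\zeta|
\]
for all $\zeta'$, the latter by (H1). Hence $\E[F_\sigma(u');\cA']=\E[\cJ(\zeta,w);\cA']+\cO$. Lemma \ref{lem:restart} with $\rho=\sqrt h$ now gives $\mathcal E\le\cO+K\varepsilon/\sqrt h$. By the state equation and \eqref{eq:apriori},
\begin{equation}\label{eq:stuck}
\E\Big[\sup_{[\sigma,t_1]}|x-\zeta|^2;\cA'\Big]\le\cO+K\varepsilon/\sqrt h .
\end{equation}

\textit{Conclusion.} Let $\Gamma=K_3+3$. Suppose that $\cA$ occurs and $R(t)\ge\Gamma s$ for some $t<t_1$. Then $t>T$, and either $N|q(t)-q(T)|\ge s$ or $|x(t)|\ge(K_3+1)s$. In the second case the continuous scalar process $x$ has passed through $\zeta_-$ or $\zeta_+$, so $\cA'$ occurs and $|x(t)-\zeta|\ge s$. Chebyshev's inequality, with \eqref{eq:apriori} and \eqref{eq:stuck}, bounds the probability of each case as required.
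\end{proof}

\noindent\textit{Proof of Proposition \ref{prop} and Theorem \ref{thm:upper}.}
By parts (a) and (c) of Lemma \ref{lem:RH}, Proposition \ref{prop} follows once we find a stopping time $\sigma\le\tau$ with
\begin{equation}\label{eq:goal}
\E\bar R(\sigma)^r\le K,\qquad \E[R(\sigma)^2;\sigma<1]\le K\varepsilon .
\end{equation}

\medskip\noindent\textbf{Step 1 (Moments in any dimension).}
Suppose $2<r<r^*(\kappa)$, which means $r(r-2)\kappa<1$. Choose $\mu_2>\mu_1>\Lambda/\lambda$ and $\nu>\|D\|^2$ such that
\[
\omega:=r^{-2}\big(1-r(r-2)\nu\mu_2\big)>0 .
\]
We take $\sigma=\tau$. The second bound in \eqref{eq:goal} is Lemma \ref{lem:RH}(b). For the first, consider
\[
\Phi=\bar R^{\,r-2}\Big[\Big(R-\frac{r-1}{r}\bar R\Big)^2+\nu S\Big]+\omega\bar R^{\,r}\ \ge\ \omega\bar R^{\,r}.
\]
On $[0,\tau)$ we have $S\le\mu_2R^2$, and hence $|y|\le KR$ by \eqref{eq:y}. The vector $(x,Nq,N)$, whose norm is $R$, therefore has drift at most $K(R+|u|)$ and diffusion at most $\|D\||u|+KR$ in norm. It follows that the drift of $R^2$ is at most $\|D\|^2|u|^2+KR(R+|u|)$. By convexity of the norm, the drift of $R$ is at least $-K(R+|u|)$. The drift of $S$ is $-|u|^2$. Thus the coefficient of $\dd t$ in $\dd\Phi$ is at most
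\[
\bar R^{\,r-2}\big[(\|D\|^2-\nu)|u|^2+K\bar R(\bar R+|u|)\big]\le K\bar R^{\,r}\le K\Phi .
\]
The measure $\dd\bar R$ is carried by $\{R=\bar R\}$. On that set, its coefficient in $\dd\Phi$ is
\[
\bar R^{\,r-1}\Big[\frac{r-2}{r^2}-\frac{2(r-1)}{r^2}+(r-2)\nu\frac{S}{R^2}+r\omega\Big]
\le\bar R^{\,r-1}\Big[-\frac1r+(r-2)\nu\mu_2+r\omega\Big]=0 .
\]
So $e^{-Kt}\Phi(t)$, stopped at $\tau$, is a nonnegative local supermartingale. Since $\Phi(0)\le K$, Fatou's lemma gives $\E\bar R(\tau)^r\le K$.

\medskip\noindent\textbf{Step 2 (Moments in dimension one).}
Let $n=1$ and $r>2$, and fix any $\mu_2>\mu_1>\Lambda/\lambda$. Let $s_0$ be a constant exceeding the uniform bound on $R(0)$, and put $\bar s=s_0\varepsilon^{-1/(r-1)}$. For $s\le\bar s$ we have $\varepsilon s^{-2}\le Ks^{-r-1}$.

Let $h=1/i_0$ for an integer $i_0\ge2$, and put $f_i(s)=\PP(T_s<\tau\wedge ih)$. By Lemma \ref{lem:scalar}, for $0\le i<i_0$ and $s_0\le s\le\bar s$,
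\[
f_{i+1}(\Gamma s)\le f_i(s)+K\sqrt h\,f_{i+1}(s)+Kh^{-1/2}s^{-r-1}.
\]
The finite numbers $g_i=\sup_{0<s\le\bar s}s^{r+1}f_i(s)$ therefore satisfy $g_0=0$ and
\[
g_{i+1}\le\Gamma^{r+1}\big(s_0^{r+1}+g_i+K\sqrt h\,g_{i+1}+Kh^{-1/2}\big).
\]
Since $\Gamma$ and $K$ do not depend on $h$, we can fix $h$ with $\Gamma^{r+1}K\sqrt h\le1/2$. Induction on $i$ then gives
\[
\PP(T_s<\tau)\le Ks^{-r-1},\qquad 0<s\le\bar s .
\]
Take $\sigma=\tau\wedge T_{\bar s}$. We have $\bar R(\sigma)\le\bar s$ and $\{\bar R(\sigma)>s\}\subset\{T_s<\tau\}$, so $\E\bar R(\sigma)^r\le K$. Also,
\[
\E[R(\sigma)^2;\sigma<1]\le\E[R(\tau)^2;\tau<1]+\bar s^2\,\PP(T_{\bar s}<\tau)\le K\varepsilon+K\bar s^{\,1-r}\le K\varepsilon .
\]
This proves \eqref{eq:goal} and completes the proof of Proposition \ref{prop}.

\medskip\noindent\textbf{Step 3 (The necessary condition).}
Put $r=2/(1-\beta)\in(2,3]$, with $\beta=1/3$ in case (ii). In case (i), \eqref{eq:beta} gives $r<r^*(\kappa)$. So Proposition \ref{prop} applies in both cases; let $\sigma$ be its stopping time.

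Let $v$ be admissible with $|v|\le N_0$. Define $v'=v$ on $[0,\sigma)$ and $v'=u$ afterwards. Then $\|v'-u\|_r\le K$, and Lemma \ref{lem:spike} gives
\[
\E\int_0^\sigma\Delta(t,v(t))\dd t=\cI(u,v')\ge-K\varepsilon^\beta .
\]
For the remaining interval, Proposition \ref{prop} and \eqref{eq:cond} give $\E\int_\sigma^1(1+|x|^2+|y|^2+|u|^2)\dd t\le K\varepsilon$. Moreover,
\[
|\Delta(t,v)|\le K\big(|p|+|q|+|k|\big)(1+|u|)+K\big(1+|x|^2+|y|^2+|u|^2\big).
\]
By the Cauchy--Schwarz inequality, $\E\int_\sigma^1|\Delta(t,v(t))|\dd t\le K\varepsilon^{1/2}\le K\varepsilon^\beta$. Adding the two parts proves \eqref{eq:NC}. \hfill$\Box$

\end{document}
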